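\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,bm}
\usepackage[margin=2cm]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ball}{\mathbb B}
\newcommand{\cl}{\mathcal}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bx}{\bs x}
\newcommand{\by}{\bs y}
\newcommand{\bw}{\bs w}
\newcommand{\bu}{\bs u}
\newcommand{\bv}{\bs v}
\newcommand{\bc}{\bs c}
\newcommand{\bh}{\bs h}
\newcommand{\bY}{\bs Y}
\newcommand{\bom}{\bs\omega}
\newcommand{\im}{\mathrm i}
\newcommand{\Ot}{\widetilde{\cl O}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}

\title{One-Bit Sketches Beat Fourier Sketches for Compressive K-Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compressive learning summarizes a dataset by averages of a periodic \emph{signature} applied to random projections of its examples. The 1-bit universal quantizer was introduced as a cheap substitute for the usual complex exponential, and its guarantees have been derived from those of the Fourier sketch. We show that the 1-bit sketch can be far more informative. If its frequencies and dithers are suitably coupled, with no change to their marginal law, one can decode from it $S$ independent, approximately uniform draws from an arbitrary dataset in the unit ball of $\R^n$. This takes $\Ot(nS)$ measurements at any fixed accuracy. In particular, $\Ot(nK/\epsilon^5)$ measurements solve K-means to excess risk $\epsilon$ on every such dataset, with no separation assumption.

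In contrast, a Fourier sketch with the same guarantee needs $K^{\Omega(\epsilon^{-1/10})}$ bits, for any joint law of its frequencies and any decoder. These results classify all piecewise smooth signatures: at logarithmic precision, a sketch size nearly linear in $nK$ is sufficient at every fixed accuracy if and only if the signature is \emph{not} infinitely differentiable.
\end{abstract}

\section{Introduction}

Many learning problems have few parameters and very many examples. K-means clustering is a standard case. Given a dataset $X=(\bx_i)_{i=1}^N$ in $\R^n$, it looks for a set $\cl C$ of $K$ centroids with a small value of
\[
\mathrm{SSE}(\cl C)=\sum_{i=1}^N\min_{\bc\in\cl C}\|\bx_i-\bc\|^2 .
\]
Compressive learning \cite{GBKT1} aims to solve such problems from a summary whose size is comparable to the number of parameters, here $nK$. The summary, or \emph{sketch}, consists of $m$ averages
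\begin{equation}\label{eq:sketch}
z_f(\bom_j,\xi_j)=\frac1N\sum_{i=1}^N f(\bom_j^T\bx_i+\xi_j),\qquad 1\le j\le m,
\end{equation}
where $f$ is a periodic signature, the $\bom_j$ are random frequencies and the $\xi_j$ are dithers. Compressive K-Means (\texttt{CKM}) \cite{CKM} takes $f(t)=e^{-\im t}$, and performs well in experiments with $m=\cl O(nK)$.

Schellekens and Jacques \cite{QCKM} replaced the exponential by the 1-bit universal quantizer $q(t)=\sign(\cos t)$, which is easier to build into a sensor. They proved that, on average over the dither, the higher harmonics of a signature only add a constant to the sketch matching objective. Their method, \texttt{QCKM}, therefore decodes with the first harmonic alone, and in experiments it needs slightly more measurements than \texttt{CKM}. Their work raises three questions. \emph{Does the rule $m\approx nK$ hold for 1-bit sketches of arbitrary datasets? Which other learning tasks can be binarized? And is the shape of the signature as unimportant as it appears?}

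We answer these questions for data in the unit ball and additive excess risk, allowing the pairs $(\bom_j,\xi_j)$ to depend on one another but not on the data.
\begin{itemize}
\item The 1-bit sketch can \emph{sample} the dataset. Each draw, with Wasserstein error $\epsilon$, costs $\Ot(n/\epsilon^3)$ measurements. Hence every task with a Lipschitz loss can be binarized, with a sketch size equal to this cost times its sample complexity. K-means and rank-$K$ PCA need $\Ot(nK/\epsilon^5)$ measurements.
\item The Fourier sketch does not obey the rule $m\approx nK$. For $K\ge\epsilon^{-C}$, it needs $K^{\Omega(\epsilon^{-1/10})}$ frequencies, or else that many bits per entry.
\item Among piecewise smooth signatures, the rule holds exactly for those with a jump in the function or in one of its derivatives.
\end{itemize}
The advantage comes from the harmonics that \texttt{QCKM} discards. Two almost identical square waves agree on all examples except the few that lie near a jump, so the difference of their averages depends only on those few.

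\paragraph{Outline:} Sec.~\ref{sec:bg} fixes the model. Sec.~\ref{sec:sample} constructs the sampler (Prop.~\ref{prop:sample}), and Sec.~\ref{sec:km} applies it to K-means (Prop.~\ref{prop:km}). Sec.~\ref{sec:lower} proves the lower bound for Fourier sketches (Prop.~\ref{prop:lower}). Sec.~\ref{sec:general} treats general signatures (Prop.~\ref{prop:dich}), and Sec.~\ref{sec:concl} discusses limitations.

\paragraph{Related work:} The guarantees of Gribonval et al.\ \cite{GBKT2} for Fourier sketches use $\Ot(nK^2)$ frequencies and separated centroids, and contain bias terms that do not vanish as $m$ grows. They were transferred to quantized sketches, with an additional error term, in \cite{ACL}. They hold for all datasets simultaneously, whereas our upper and lower bounds both concern a dataset fixed before the frequencies are drawn. Universal quantization is due to Boufounos \cite{Bou}. Clustering from 1-bit data that are not pooled is studied in \cite{CY}.

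With unrestricted features, sampling from a linear sketch is classical \cite{FIS,MW}, and dynamic streaming algorithms give K-means coresets of size nearly linear in $K$ \cite{HSYZ}. Those sketches hash points or grid cells, which \eqref{eq:sketch} does not allow. The closest precedent for our sampler is the attack of Fowl et al.\ \cite{Fowl} on federated learning, which isolates one example between two close thresholds. It uses real-valued gradients and knowledge of the continuous distribution of a projection of the data. We have only counts of bits, and no information on the distribution. Our construction also borrows the Gaussian martingale of stochastic localization \cite{Eld}, the linear estimator for nonlinear measurements \cite{PVY}, and the energy estimate in Kaufman's proof of Marstrand's projection theorem \cite{Kau}.

Lower bounds for non-adaptive \emph{noisy} averages are known for other tasks \cite{DF}. They apply to all bounded features, and so cannot separate $q$ from the cosine. Our hard instance combines a moment-matching measure on the squares, as in \cite{Spa}, with the links between set problems and Euclidean proximity used in \cite{AIP,CKL}. The step specific to Fourier features is to show that a small part of the dataset can itself act as noise, even at very high precision.

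\section{Background: sketching schemes for K-means}\label{sec:bg}

Datasets lie in the unit ball $\Ball\subset\R^n$ and may contain repeated points. The empirical distribution of $X$ is $\cl P_X$, and $\cl Pg=\int g\,\mathrm d\cl P$. The risk and the excess risk of a set $\cl C$ of at most $K$ centroids are
\[
\cl R(\cl P,\cl C)=\E_{\bx\sim\cl P}\min_{\bc\in\cl C}\|\bx-\bc\|^2,\qquad
\cl E(\cl P,\cl C)=\cl R(\cl P,\cl C)-\cl R^*(\cl P),
\]
where $\cl R^*$ is the optimal risk. Projecting centroids onto $\Ball$ does not increase the risk, so decoders are assumed to return centroids in $\Ball$. We write $W_1(\cl P,\cl Q)$ for the supremum of $|\cl Ph-\cl Qh|$ over 1-Lipschitz $h$. The letters $C,c$ denote positive absolute constants that may change between occurrences, and $\Ot$ hides powers of $\log(nKN/\epsilon)$.

A \emph{scheme} with signature $f$, size $m$ and precision $B\ge1$ consists of a decoder and a random \emph{design} $(\bom_j,\xi_j)_{j\le m}$. The design has an arbitrary joint law, is independent of $X$, and is known to the decoder. The scheme is \emph{$\epsilon$-accurate} for $(n,K,N)$ if the following holds for every dataset $X$ of size $N$. With probability at least $2/3$ over the design and the decoder's coins, every vector within $2^{-B}$ of the sketch, entrywise, is decoded to a set $\cl C$ with $\cl E(\cl P_X,\cl C)\le\epsilon$.

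A \emph{Fourier scheme} is defined in the same way, with the sketch $\cl P_X\Phi$, where
\[
\Phi(\bx)=\big(\cos\bom_j^T\bx,\ \sin\bom_j^T\bx\big)_{j\le m}\in[-1,1]^{2m}.
\]
For $f=q$, with $\sign0=1$, each entry of the sketch belongs to $-1+\frac2N\{0,\dots,N\}$. Precision $B=\lceil\log_2N\rceil+1$ thus determines the quantized sketch exactly.

\section{Sampling from a quantized sketch}\label{sec:sample}

\begin{proposition}\label{prop:sample}
Let $\sigma\ge1$, $S\ge1$, $\epsilon,\beta\in(0,\frac12)$ and $\ell=\log(2\sigma N/\epsilon)$. There is a design of size
\[
m\le C\,n\,\epsilon^{-3}\big(S+\log\tfrac1\beta\big)\,\ell^4\log^8(2\ell/\epsilon),
\]
in which each pair $(\bom_j,\xi_j)$ has the law $\cl N(0,\sigma^2I_n)\otimes\cl U([0,2\pi))$, and a decoder using $\cl O(mn)$ operations, with the following property. For every dataset $X$ of $N$ points in $\Ball$, there is a distribution $\cl Q$ on $\Ball$ with $W_1(\cl P_X,\cl Q)\le\epsilon$ such that the decoder, given the quantized sketch, declares failure with probability at most $\beta$. Conditionally on not failing, it returns $S$ independent draws from $\cl Q$.
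\end{proposition}

\paragraph{The design:} Let $\eta=c\epsilon$, with $c$ small. For a sufficiently large $C$, put
\[
p=\lceil C\log(2\ell/\epsilon)\rceil,\quad L=\lceil Cp^2\ell\rceil,\quad T=L/\eta,\quad M=\lceil nL^2/\eta^2\rceil,\quad \gamma^2=1-\tfrac1{2p^2},\quad\delta_j=\sigma\gamma^j .
\]
Since $\delta_L\le\sigma e^{-L/(4p^2)}$, these choices give $T\ge3$ and
\begin{equation}\label{eq:param}
\max\big\{L\sqrt{n/M},\ L/T,\ L3^{-p},\ \sqrt{NT\delta_L}\big\}\le\eta .
\end{equation}
Write $\bar\bx=(\bx,1)$ and $\bw=(\bom,\xi)$, so that $z_q(\bw)$ is the average of $q(\bw^T\bar\bx_i)$. The design consists of independent copies of the following block.

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Step 1} (design). Draw $\xi_0\sim\cl U([0,2\pi))$ and independent $\bs g_j,\bu_{jl}\sim\cl N(0,I_{n+1})$. Set
\[
\bw_0=(\bs0,\xi_0),\qquad \bw_j=\bw_{j-1}+(\delta_{j-1}^2-\delta_j^2)^{1/2}\bs g_j .
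\]
Measure $z_q(\bw_j\pm\delta_j\bu_{jl})$ for $1\le j\le L$ and $1\le l\le M$.\medskip

\textbf{Step 2} (differences). For each $j$ compute
\[
\hat{\bs G}_j=(\hat\bv_j,\hat a_j)=\frac{\pi}{4M\delta_j}\sum_{l=1}^M\bu_{jl}\big[z_q(\bw_j+\delta_j\bu_{jl})-z_q(\bw_j-\delta_j\bu_{jl})\big]\in\R^n\times\R .
\]
\textbf{Step 3} (stopping). Let $\tau$ be the first $j\ge1$ with $|\hat a_j|\ge T$. If there is none, set $\tau=\infty$ and $A=0$. Otherwise set $A=\min(|\hat a_\tau|,3T)$, and let $\by$ be the projection of $\hat\bv_\tau/\hat a_\tau$ onto $\Ball$.\medskip

\textbf{Step 4} (rejection). Return $\by$ with probability $A/(3T)$, and nothing otherwise.
\end{minipage}}
\end{center}

Each measured vector is $\bw_0$ plus an independent $\cl N(0,\sigma^2I_{n+1})$ vector. After reducing its dither modulo $2\pi$, it has the marginal law stated in Prop.~\ref{prop:sample}.

Let $\varphi_s$ be the density of $\cl N(0,s^2)$, and define
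\[
\rho_j^\pm(\bx)=\pi\sum_{k\in\mathbb Z}\varphi_{\delta_j\|\bar\bx\|}\big(\bw_j^T\bar\bx\pm\tfrac\pi2+2\pi k\big),\qquad \rho_j=\rho_j^++\rho_j^- .
\]
These weights measure how close the phase of $\bx$ is to a rising or a falling edge of $q$, at scale $\delta_j$. With $\cl P=\cl P_X$, put
\[
\bar\rho^\pm_j=\cl P\rho_j^\pm,\qquad\bar\rho_j=\cl P\rho_j,\qquad \bs G_j=(\bv_j,a_j)=\E_{\bx\sim\cl P}\,\bar\bx\big(\rho^+_j(\bx)-\rho^-_j(\bx)\big).
\]
Intuitively, $\bar\rho_j$ becomes large only when a tight group of examples sits on an edge, and $\bv_j/a_j$ is then the position of that group. The stopping rule finds the scale at which this happens. The uniform dither and the martingale property give every example the same chance of being selected.

\begin{lemma}\label{lem:est}
For $\bx\in\Ball$, the sequence $\rho_j(\bx)$ is a martingale of mean one for the filtration generated by the draws up to level $j$, and $\rho_0(\bx)\le3$. Moreover, for $\bx,\bx'\in\Ball$ and $1\le j\le L$:
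\begin{itemize}
\item[(a)] $\E\|\hat{\bs G}_j-\bs G_j\|\le C\sqrt{n/M}$;
\item[(b)] $\E\,\rho^+_j(\bx)\rho^-_j(\bx')\le\frac12$ and $\|\bx-\bx'\|\,\E\,\rho_j(\bx)\rho_j(\bx')\le4$;
\item[(c)] $\E(\bar\rho_j-3\bar\rho_{j-1})_+\le2\cdot3^{-p}$;
\item[(d)] $\E\sqrt{\rho_j(\bx)}\le C\sqrt{\delta_j}$.
\end{itemize}
\end{lemma}

\begin{proof}
The martingale property is the convolution rule for Gaussian densities. The phase $\theta=\bw_j^T\bar\bx$ is uniform modulo $2\pi$, which gives mean one. Comparing sums with integrals, $\rho_0\le1+\pi\varphi_1(0)<3$. Below, $s=\delta_j\|\bar\bx\|\in[\delta_j,\sqrt2\delta_j]$.

(a) By linearity and the triangle inequality, we may assume that $\cl P$ is a single point $\bx$. Let $\zeta=\bu^T\bar\bx/\|\bar\bx\|$, with $\bu$ standard Gaussian, and let $D=q(\theta+s\zeta)-q(\theta-s\zeta)$. The jumps of $q$ have size $\pm2$, so Gaussian integration by parts gives
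\[
\E[\bu D\mid\bw_j]=\tfrac{4\delta_j}{\pi}\,\bar\bx\big(\rho^+_j(\bx)-\rho^-_j(\bx)\big).
\]
Thus $\hat{\bs G}_j$ is conditionally unbiased. Let $d$ be the distance from $\theta$ to the jumps of $q$. Since $D=0$ when $s|\zeta|<d$,
\[
\E[\|\bu D\|^2\mid\bw_j]\le4\,\E_\zeta\big[(n+\zeta^2)\mathbf1_{|\zeta|\ge d/s}\big]\le Cn\,e^{-d^2/(4s^2)}.
\]
The conditional mean error is therefore at most $C\delta_j^{-1}\sqrt{n/M}\,e^{-d^2/(8s^2)}$. As $d$ is uniform on $[0,\pi/2]$, the exponential has mean at most $Cs$.

(b) Integrate first over $\xi_0$ and then over the Gaussian increments. This gives
\[
\E\rho^+_j(\bx)\rho^-_j(\bx')=\frac\pi2\sum_{k\text{ odd}}\varphi_v(\pi k),\qquad
\E\rho_j(\bx)\rho_j(\bx')=\pi\sum_{k\in\mathbb Z}\varphi_v(\pi k),
\]
where $v^2=(\sigma^2-\delta_j^2)\|\bx-\bx'\|^2+\delta_j^2(\|\bar\bx\|^2+\|\bar\bx'\|^2)\ge\frac12\|\bx-\bx'\|^2$. Now use $\pi\sum_{k\ne0}\varphi_v(\pi k)\le1$ and $\|\bx-\bx'\|\,\pi\varphi_v(0)\le\sqrt\pi$.

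(c) The positive part is subadditive, so we may take a single point and unfold the sum over $k$. With $s'=s/\gamma$ and $\Delta\sim\cl N(0,s'^2-s^2)$, the expectation is at most
\[
\E_\Delta\int_\R\big(\varphi_{s}(\theta+\Delta)-3\varphi_{s'}(\theta)\big)_+\mathrm d\theta\le\Prob(\Lambda>3),\qquad\Lambda=\gamma^{-1}e^{(g'^2-g^2)/2}.
\]
Here $g=(\theta+\Delta)/s$ and $g'=\theta/s'$. Under the weight $\varphi_s(\theta+\Delta)$, they are standard Gaussians with correlation $\gamma$. Hence $(g'^2-g^2)/2$ is $\sqrt{1-\gamma^2}$ times a product of two independent standard Gaussians, and
\[
\E\Lambda^p=\gamma^{-p}\big(1-p^2(1-\gamma^2)\big)^{-1/2}\le2 .
\]
Markov's inequality concludes.

(d) By subadditivity of the square root, $\E\sqrt{\rho_j(\bx)}\le\pi^{-1/2}\int\sqrt{\varphi_s}\le C\sqrt s$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:sample}]
Consider one block. Put
\[
e_j=\|\hat{\bs G}_j-\bs G_j\|,\qquad b_j=\min(\bar\rho^+_j,\bar\rho^-_j),\qquad d_j=2e_j+8\bar\rho^+_j\bar\rho^-_j/T,\qquad d_0=0 .
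\]
By Lemma~\ref{lem:est}(a,b) and \eqref{eq:param}, $\sum_j\E d_j\le C\eta$. We claim that
\begin{equation}\label{eq:close}
\max(\bar\rho_j,|\hat a_j|)\ge T\quad\Longrightarrow\quad\big|\bar\rho_j-|\hat a_j|\big|\le e_j+2b_j\le d_j .
\end{equation}
The first inequality follows from $\bar\rho_j=|a_j|+2b_j$. For the second, if $\bar\rho_j\ge T/2$ then $b_j\le4\bar\rho^+_j\bar\rho^-_j/T$. Otherwise $|\hat a_j|\ge T$, and so $e_j\ge T/2>\bar\rho_j\ge2b_j$. In particular,
\begin{equation}\label{eq:before}
\bar\rho_j\le T+d_j\qquad\text{for all }0\le j\le L\text{ with }j<\tau .
\end{equation}

Let $h:\Ball\to[-1,1]$ be 1-Lipschitz. Optional stopping gives $\cl Ph=\E\,\cl P(h\rho_{\min(\tau,L)})$. With $Ah(\by)=0$ when $\tau=\infty$, it follows that
\begin{equation}\label{eq:three}
\big|\cl Ph-\E[Ah(\by)]\big|\le\E\big[\mathbf1_{\tau=\infty}\bar\rho_L\big]+\E\big[\mathbf1_{\tau\le L}|\bar\rho_\tau-A|\big]+\E\big[\mathbf1_{\tau\le L}\,\E_{\bx\sim\cl P}\rho_\tau(\bx)\|\bx-\by\|\big].
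\end{equation}
We bound each term by $C\eta$.

\emph{First term.} If $\tau=\infty$, then \eqref{eq:before} gives $\bar\rho_L\le2d_L$ or $\bar\rho_L\le2T$. In the second case every example has $\rho_L(\bx_i)\le2NT$, so that $\rho_L(\bx_i)\le\sqrt{2NT\rho_L(\bx_i)}$. By Lemma~\ref{lem:est}(d), the term is at most $2\E d_L+C\sqrt{NT\delta_L}$.

\emph{Second term.} By \eqref{eq:close} and \eqref{eq:before},
\[
|\bar\rho_\tau-A|\le d_\tau+(\bar\rho_\tau-3T)_+\le d_\tau+3d_{\tau-1}+(\bar\rho_\tau-3\bar\rho_{\tau-1})_+ .
\]
Bound the right side by its sum over all levels, and apply Lemma~\ref{lem:est}(c).

\emph{Third term.} Let $j=\tau\le L$. If $\bar\rho_j<T/2$, the integrand is at most $2\bar\rho_j\le2e_j$. Otherwise let $\bs\mu=\E_{\bx\sim\cl P}[\bx\rho_j(\bx)]/\bar\rho_j\in\Ball$. The integrand is then at most
\[
\frac2T\,\E_{\bx,\bx'\sim\cl P}\big[\rho_j(\bx)\rho_j(\bx')\|\bx-\bx'\|\big]+\bar\rho_j\|\by-\bs\mu\| .
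\]
Summed over all levels, the first part has mean at most $8L/T$, by Lemma~\ref{lem:est}(b). For the second part, the definition of $\bs\mu$ gives
\[
\bv_j-a_j\bs\mu=2\,\E_{\bx\sim\cl P}(\bx-\bs\mu)\rho^+_j(\bx)=-2\,\E_{\bx\sim\cl P}(\bx-\bs\mu)\rho^-_j(\bx).
\]
This vector has norm at most $4b_j$, so $\|\hat\bv_j-\hat a_j\bs\mu\|\le2e_j+4b_j\le2d_j$. Projection onto $\Ball$ is a contraction, hence $\|\by-\bs\mu\|\le\min(2,\,2d_j/|\hat a_j|)$. Since $\bar\rho_j\le|\hat a_j|+d_j$, we get $\bar\rho_j\|\by-\bs\mu\|\le4d_j$.

Thus \eqref{eq:three} is at most $C\eta$. Taking $h=1$ gives $|\E A-1|\le C\eta$. The law $\cl Q$ of a returned point satisfies $\cl Qh=\E[Ah(\by)]/\E A$. Every 1-Lipschitz function vanishing at $\bs0$ is bounded by one on $\Ball$, so $W_1(\cl P,\cl Q)\le C\eta\le\epsilon$.

A block returns a point with probability $\E A/(3T)\ge1/(6T)$. By the Chernoff bound, $\lceil CT(S+\log\frac1\beta)\rceil$ blocks return at least $S$ points with probability at least $1-\beta$. Given which blocks return a point, these points are independent with law $\cl Q$, and the decoder keeps the first $S$. Each block has $2LM$ measurements, which gives the bound on $m$.
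\end{proof}

\section{Quantized K-means with nearly $nK$ measurements}\label{sec:km}

If a loss is $\lambda$-Lipschitz in the example, its risks under $\cl P_X$ and $\cl Q$ differ by at most $\lambda\epsilon$, for every hypothesis. Any distribution-free learning algorithm can thus be run on the decoded points, at the price of an additional excess risk $2\lambda\epsilon$. The task need not be known when the sketch is acquired.

\begin{proposition}\label{prop:km}
For all $n,K,N$ and $\epsilon\in(0,\frac12)$, there is a design of size $m=\Ot(nK/\epsilon^5)$ with the following property. For every dataset $X$ of $N$ points in $\Ball$, with probability at least $0.8$, one obtains from its quantized sketch, in $\cl O(mn)$ operations, a dataset $X'$ of size $\Ot(K/\epsilon^2)$ such that
\[
|\cl R(\cl P_X,\cl C)-\cl R(\cl P_{X'},\cl C)|\le\epsilon/2\qquad\text{for all }\cl C\subset\Ball\text{ with }1\le|\cl C|\le K .
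\]
In particular, there is an $\epsilon$-accurate scheme of this size with signature $q$.
\end{proposition}

\begin{proof}
We use the dimension-free uniform convergence bound for K-means \cite{FMN}. For any distribution on $\Ball$, a sample of size $S=\lceil CK\epsilon^{-2}\log^C(2K/\epsilon)\rceil$ estimates the risks of all such $\cl C$ within $\epsilon/4$, with probability at least $0.9$. Apply Prop.~\ref{prop:sample} with this $S$, $\sigma=1$, $\beta=0.1$ and accuracy $\epsilon/16$. The K-means loss is 4-Lipschitz on $\Ball$, so replacing $\cl P_X$ by $\cl Q$ changes each risk by at most $\epsilon/4$. For the last claim, return optimal centroids for $X'$.
\end{proof}

Running instead a polynomial-time $\alpha$-approximation algorithm on $X'$ gives a polynomial-time decoder with risk at most $\alpha(\cl R^*(\cl P_X)+\epsilon)$. The same sketch solves rank-$K$ PCA, one of the tasks left open in \cite{QCKM}. Indeed, that loss is 2-Lipschitz, and its uniform sampling error is at most $|\mathrm{tr}\,D|+\sqrt K\|D\|_F$, where $D$ is the error in the second moment matrix. This has mean at most $2\sqrt{K/S}$.

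The order $nK$ is optimal up to logarithms. Let $n\ge C\log2K$, and let $X$ consist of $K$ independent uniform points of $\{\pm n^{-1/2}\}^n$, repeated equally often. A fixed $\cl C$ has risk at most $1/8$ only if half of these points are within $1/2$ of it, which has probability at most $2^K(K2^{-cn})^{K/2}$. There are at most $(N+1)^m$ sketches, so a $\frac18$-accurate quantized scheme needs $m\log(N+1)\ge cnK$.

\section{A lower bound for Fourier sketches}\label{sec:lower}

One might expect a similar coupling of the frequencies to work for the complex exponential. The next result rules this out. Auxiliary notation from Sec.~\ref{sec:sample} is not carried over.

\begin{proposition}\label{prop:lower}
For all integers $t\ge C$ and $K\ge t^C$, there are $n\le Ct^7\log K$ and $N\le K^{Ct^2}$ such that every Fourier scheme that is $t^{-10}$-accurate for $(n,K,N)$ satisfies
\[
\max(m,B)\ge K^{ct}.
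\]
\end{proposition}

For these parameters, the quantized sketch of Prop.~\ref{prop:km} occupies $K(t\log K)^{\cl O(1)}$ bits. The proof first builds two distributions that have close averages but need different centroids. It then hides the remaining difference between their Fourier sketches with a few Gaussian examples.

\begin{lemma}\label{lem:pair}
Let $t,K$ be as above, $n=\lceil Ct^7\log K\rceil$ and $r^2=(\log K)/n$. There are a finite set $\cl X\subset r\Ball$, an integer $N_0\le K^{Ct^2}$, and a random pair $(\cl P_0,\cl P_1)$ of distributions on $\cl X$, with weights that are multiples of $1/N_0$, such that:
\begin{itemize}
\item[(a)] $\E|\cl P_0g-\cl P_1g|\le K^{-t/3}$ for every fixed $g:\cl X\to[-1,1]$;
\item[(b)] with probability at least $1-1/K$, every $\cl C$ satisfies $\cl E(\cl P_0,\cl C)+\cl E(\cl P_1,\cl C)\ge20\,t^{-10}$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Construction.} We first work in a larger dimension. Let $s=t^2$, $U=K^3$ and $k=2\lfloor(K-1)/(2s)\rfloor$, so that $sk<K\le s(k+2)$. Take $s$ blocks of $U$ coordinates, and $sk$ \emph{extra} coordinates. In block $i$, draw a list of $k$ independent uniform coordinates. Let $\tau_i$ be the empirical law of this list, and $u_i$ the uniform law on the block. The lists are the only source of randomness of the pair.

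Let $Z+t$ be binomial with parameters $2t$ and $\frac12$. For $\theta\in\{0,1\}$, define a distribution $H_\theta$ as follows. Draw $Z$ conditioned on $Z\equiv\theta\pmod2$, and then a uniform set $I\subset\{1,\dots,s\}$ of size $Z^2$. Independently draw $j_i\sim\tau_i$ for $i\in I$ and $j_i\sim u_i$ for $i\notin I$. Output the sum of basis vectors $\bx=\sum_i\bs e_{j_i}$. Let $H'$ be uniform on the extra basis vectors, and put
\[
b=\Prob(Z^2=1\mid Z\text{ odd})=4^{1-t}\tbinom{2t}{t+1}\in[ct^{-1/2},1],\qquad
\cl P_\theta=\frac{H_\theta+\frac b2H'}{1+\frac b2}.
\]
These distributions live on a fixed set of at most $K^{4s}$ points. Their weights are multiples of $1/N_0$, where $N_0=16^t(1+\frac b2)\,s!\,(kU)^s\le K^{Cs}$.

\emph{Close averages.} Writing $\tau_i=u_i+(\tau_i-u_i)$ gives
\[
H_\theta=\sum_{D\subset\{1,\dots,s\}}\Prob_\theta(D\subset I)\,\nu_D,\qquad\nu_D=\bigotimes_{i\in D}(\tau_i-u_i)\otimes\bigotimes_{i\notin D}u_i .
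\]
Given $Z$, the probability that $D\subset I$ is $\binom{Z^2}{|D|}/\binom s{|D|}$, a polynomial of degree $2|D|$ in $Z$. Every polynomial $F$ of degree below $2t$ satisfies $\E(-1)^ZF(Z)=0$, as this is a finite difference of order $2t$. The terms with $|D|<t$ therefore cancel in $H_0-H_1$. Applying $\E(\tau_iF-u_iF)^2\le u_i(F^2)/k$ to one block after another gives $\E(\nu_Dg)^2\le k^{-|D|}$. Hence
\[
\E|\cl P_0g-\cl P_1g|\le\sum_{d\ge t}(s/\sqrt k)^d\le K^{-t/3}.
\]

\emph{Different centroids.} Assume that no list has a repetition, which has probability at least $1-1/K$. Define
\[
\Gamma_\theta(\cl C)=\int\max_{\bc\in\cl C}\big(2\bc^T\bx-\|\bc\|^2\big)\,\mathrm d\big(H_\theta+\tfrac b2H'\big)(\bx),
\]
so that $(1+\frac b2)\cl E(\cl P_\theta,\cl C)=\sup\Gamma_\theta-\Gamma_\theta(\cl C)$. Let $\pi_0=\Prob(Z\ne0\mid Z\text{ even})$. Choosing the origin and all listed basis vectors shows that $\sup\Gamma_1\ge1$. Now choose the origin, half of each list, and half of the extra basis vectors. Since $\Prob(Z^2=i^2\mid Z\text{ even})\le b$ for $i\ge2$,
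\begin{equation}\label{eq:sup}
\sup\Gamma_0\ge\pi_0+\frac b4-b\sum_{i=2,4,\dots}2^{-i^2}\ge\pi_0+\frac b6 .
\end{equation}

Next let $\cl C$ be arbitrary. For each coordinate $j$, put $a_j=\max_{\bc\in\cl C}(2c_j-\|\bc\|^2)_+\in[0,1]$. If a centroid has $h$ positive terms $2c_j-\|\bc\|^2$, their sum is at most $2\sqrt h\|\bc\|-h\|\bc\|^2\le1$. Thus $\sum_ja_j\le K$.

Let $\bx\sim H_\theta$ and $\lambda=K^{-1/5}$. A centroid with $\|\bc\|>2\sqrt s$ has $2\bc^T\bx-\|\bc\|^2<0$. Each remaining centroid has at most $4s/\lambda^2$ coordinates above $\lambda$. Two given coordinates both lie in $\supp\bx$ with probability at most $k^{-2}$. So, except with probability $16Ks^2/(\lambda^4k^2)$, no remaining centroid has two coordinates above $\lambda$ in $\supp\bx$. In that case
\[
\max_{\bc\in\cl C}\big(2\bc^T\bx-\|\bc\|^2\big)\le2s\lambda+\max_{i\in I}a_{j_i}+\sum_{i\notin I}a_{j_i},
\]
where an empty maximum is zero. The left side never exceeds $s$, and the last sum has mean at most $K/U$. Let $\alpha$ and $\alpha'$ be the averages of $a_j$ over the listed and the extra coordinates, respectively. We obtain
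\[
\Gamma_0(\cl C)\le\pi_0+\tfrac b2\alpha'+Cs^5K^{-1/5},\qquad
\Gamma_1(\cl C)\le1-b+b\alpha+\tfrac b2\alpha'+Cs^5K^{-1/5}.
\]
Since $\alpha+\alpha'\le K/(sk)\le1+2/k$, the sum of these two bounds is at most $\pi_0+1+Cs^5K^{-1/5}$. Comparing with $\sup\Gamma_1\ge1$ and \eqref{eq:sup}, and using $K\ge t^C$, gives $\cl E(\cl P_0,\cl C)+\cl E(\cl P_1,\cl C)\ge b/11$.

\emph{Dimension reduction.} Let $\delta=b/(44s)$. The Johnson--Lindenstrauss lemma gives a linear map $\psi$ into $\R^n$ that multiplies squared distances, among the origin and the fixed set of points, by factors in $[1-\delta,1]$. By Kirszbraun's theorem, the restriction of $\psi$ to these points and its inverse extend to the whole spaces, with Lipschitz constants $1$ and $(1-\delta)^{-1/2}$. The first extension shows that $\cl R^*(\psi\cl P_\theta)\le\cl R^*(\cl P_\theta)\le s$. If $\chi$ is the second, then
\[
\cl E(\psi\cl P_\theta,\cl C)\ge(1-\delta)\,\cl E(\cl P_\theta,\chi(\cl C))-\delta s .
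\]
The two excess risks thus still sum to at least $b/24$. Finally, rescale by $r/\sqrt s$. All points now lie in $r\Ball$, and the sum is at least $br^2/(24s)\ge ct^{-19/2}\ge20t^{-10}$. Property (a) is unaffected.
\end{proof}

Lemma~\ref{lem:pair}(a) holds for any bounded feature, including $q$. What distinguishes Fourier features is that the real span $V$ of the entries of $\Phi$ is invariant under translations. We also use the Nikolskii-type inequality of \cite[Thm.~2.3]{Erd}: if $F(u)=\sum_{j=1}^da_je^{\im\lambda_ju}$ with real $\lambda_j$, then on every bounded interval $J$,
\begin{equation}\label{eq:nik}
\max_J|F|^2\le\frac{\pi^2d^2}{4|J|}\int_J|F|^2 .
\end{equation}

\begin{lemma}\label{lem:cramer}
Fix any $m$ frequencies, and let $\bY\sim\cl N(0,I_n/(4n))$. If $g\in V$ and $|g(\bx')-g(\bx)|\ge1$ for some $\bx,\bx'\in r\Ball$, then $|\E e^{\im g(\bY)}|\le1-(mK)^{-C}$.
\end{lemma}

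\begin{proof}
The likelihood ratio of $\bY+\bs a$ to $\bY$ has second moment $e^{4n\|\bs a\|^2}$. By Cauchy--Schwarz, for $0\le F\le1$ and $\|\bs a\|\le2r$,
\begin{equation}\label{eq:shift}
\E F(\bY)\ge K^{-16}\big(\E F(\bY+\bs a)\big)^2 .
\end{equation}
Let $d=2m$, $\bh=\bx'-\bx$ and $g_{\bh}=g(\cdot+\bh)-g\in V$. Draw independent $\bs Z_0,\dots,\bs Z_d\sim\cl N(0,I_n/(8n))$. The evaluations at these $d+1$ points are linearly dependent on $V$. One of them is therefore a combination of the others with coefficients in $[-1,1]$. By symmetry, this holds for $\bs Z_0$ with probability at least $1/(d+1)$. On that event, apply the relation to $g_{\bh}(\cdot+\bx-\bs Z_0)\in V$:
\[
1\le|g_{\bh}(\bx)|\le\sum_{i=1}^d|g_{\bh}(\bx+\bs Z_i-\bs Z_0)| .
\]
Each $\bs Z_i-\bs Z_0$ has the law of $\bY$. A union bound gives $\Prob(|g_{\bh}(\bx+\bY)|\ge1/d)\ge1/(2d^2)$, and then \eqref{eq:shift} gives
\begin{equation}\label{eq:small}
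\Prob\big(|g_{\bh}(\bY)|\ge1/d\big)\ge K^{-16}/(4d^4).
\end{equation}

Fix $\by$ with $|g_{\bh}(\by)|\ge1/d$, and let $\phi(u)=g(\by+u\bh)$. The quantity $\max_{0\le u\le1-\lambda}|\phi(u+\lambda)-\phi(u)|$ is continuous in $\lambda$. It vanishes at $\lambda=0$ and is at least $1/(2d)$ at $\lambda=\frac12$. Choose $\lambda\le\frac12$ at which it equals $1/(2d)$. The difference is an exponential sum with at most $d$ terms, and it is bounded by one on $[0,1-\lambda]$. So, by \eqref{eq:nik}, for every real $a$,
\[
4\int_0^1|e^{\im\phi(u)}-e^{\im a}|^2\mathrm du\ge\int_0^{1-\lambda}|e^{\im\phi(u+\lambda)}-e^{\im\phi(u)}|^2\mathrm du\ge cd^{-4}.
\]
Take $a$ to be an argument of $\E e^{\im g(\bY)}$, and let $F=\frac14|e^{\im g}-e^{\im a}|^2$. By \eqref{eq:small}, some $u\in[0,1]$ satisfies $\E F(\bY+u\bh)\ge cK^{-16}d^{-8}$. Applying \eqref{eq:shift} again,
\[
\tfrac12\big(1-|\E e^{\im g(\bY)}|\big)=\E F(\bY)\ge cK^{-48}d^{-16}.\qedhere
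\]
\end{proof}

\begin{lemma}\label{lem:tv}
Let $\bs\Sigma=\sum_{i=1}^M\Phi(\bY_i)+\bs\zeta$, where the $\bY_i$ are independent copies of $\bY$ and $\bs\zeta$ is independent and uniform on $[-2^{-B},2^{-B}]^{2m}$. Let $\bv\in\R^{2m}$ and $\alpha,\kappa>0$. Suppose that $|\E e^{\im\bu^T\Phi(\bY)}|\le1-\kappa$ whenever $|\bu^T\bv|>\alpha$. Then the total variation distance satisfies
\[
\mathrm{TV}(\bs\Sigma,\bs\Sigma+\bv)\le C\alpha+Ce^{-\kappa M}(1+2^BM)^m .
\]
\end{lemma}

\begin{proof}
Let $p$ be the density of $\bs\Sigma$. It is supported in a cube $Q$ of side $2(M+2^{-B})$. Fix an even Schwartz function $k$ on $\R$ with $0\le\hat k\le1$ and $\hat k=1$ on $[-1,1]$. Write $p=p_1+p_2$, where $p_1=\int k(\lambda)\,p(\cdot-\lambda\bv/\alpha)\,\mathrm d\lambda$. Then
\[
\|p_1-p_1(\cdot-\bv)\|_1\le\|k-k(\cdot-\alpha)\|_1\le C\alpha .
\]
The transform $\hat p_2(\bu)=\hat p(\bu)(1-\hat k(\bu^T\bv/\alpha))$ vanishes unless $|\bu^T\bv|>\alpha$. There, its modulus is at most $e^{-\kappa M}|\E e^{\im\bu^T\bs\zeta}|$. Plancherel's identity gives $\|p_2\|_2\le e^{-\kappa M}2^{(B-1)m}$. Since $p-p(\cdot-\bv)$ is supported in $Q\cup(Q+\bv)$, its $L^1$ norm is at most $C\alpha+2\sqrt{2|Q|}\,\|p_2\|_2$.
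\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:lower}]
Let $M=K^{\lfloor t/4\rfloor}$ and $N=(t^{10}+1)MN_0$. Suppose that a $t^{-10}$-accurate scheme has $m,B\le K^{ct}$. Draw $(\cl P_0,\cl P_1)$ from Lemma~\ref{lem:pair}, independently of the design. Let $X_\theta$ consist of $t^{10}MN_0$ points with empirical law $\cl P_\theta$, together with $N_0$ copies of each of $\bY_1,\dots,\bY_M$. Give the decoder
\[
\bs z_\theta=\frac{N_0}N\big(t^{10}M\,\cl P_\theta\Phi+\bs\Sigma\big),
\]
which is within $2^{-B}$ of the sketch of $X_\theta$.

Define
\[
A=\sup\big\{|\cl P_0g-\cl P_1g|:\ g\in V+\R,\ \max_{\cl X}|g|\le1\big\}.
\]
By Auerbach's lemma, the restriction of $V+\R$ to $\cl X$ has a basis of functions bounded by one, in which every function bounded by one has coefficients in $[-1,1]$. This basis depends only on the design. Lemma~\ref{lem:pair}(a) thus gives $\E A\le(2m+1)K^{-t/3}$.

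Condition on the design and on the pair. Put $\bv=t^{10}M(\cl P_0-\cl P_1)\Phi$ and $\alpha=t^{10}MA$; if $\alpha=0$, then $\bv=\bs0$. If $|\bu^T\bv|>\alpha$, the function $\bu^T\Phi$ varies by more than one on $\cl X$. By Lemma~\ref{lem:cramer}, Lemma~\ref{lem:tv} applies with $\kappa=(mK)^{-C}$. The conditional total variation distance between $\bs z_0$ and $\bs z_1$ therefore has mean at most
\[
Cm\,t^{10}MK^{-t/3}+C\exp\big(-M(mK)^{-C}\big)(1+2^BM)^m .
\]
For $c$ small and $t$ large, we have $M(mK)^{-C}\ge K^{t/5}$ and $m\log(1+2^BM)\le K^{2ct+2}$, and this bound is below $0.01$.

With probability at least $1-Me^{-n/2}\ge0.99$, all the $\bY_i$ lie in $\Ball$. Then $X_\theta$ is an admissible dataset, and the risks of any $\cl C\subset\Ball$ under $\cl P_{X_\theta}$ and $\cl P_\theta$ differ by at most $4t^{-10}$. On input $\bs z_\theta$, the decoder thus achieves $\cl E(\cl P_\theta,\cl C)\le9t^{-10}$ with probability at least $0.66$. On the event of Lemma~\ref{lem:pair}(b), no output achieves this for both values of $\theta$. Hence $2\cdot0.66\le1+0.01+1/K$, a contradiction.
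\end{proof}

\section{Which signature functions suffice?}\label{sec:general}

Call a real $2\pi$-periodic function \emph{piecewise smooth} if it is right-continuous and is $C^\infty$ except at finitely many points per period, where it and all its derivatives have one-sided limits. Square, sawtooth and triangle waves are examples.

\begin{proposition}\label{prop:dich}
Let $f$ be piecewise smooth.
\begin{itemize}
\item[(i)] If $f\notin C^\infty$, then for all $n,K,N$ and $\epsilon\in(0,\frac12)$ there is an $\epsilon$-accurate scheme with signature $f$, size $m=\Ot_f(nK/\epsilon^5)$ and precision $B=\cl O_f(\log(nKN/\epsilon))$.
\item[(ii)] If $f\in C^\infty$, then for every $a\ge1$ there is $\epsilon>0$ with the following property. For all large $K$, there are $n=\cl O_a(\log K)$ and $N=K^{\cl O_a(1)}$ for which no scheme with signature $f$, size $m\le K^a$ and precision $B\le a\log(nKN)$ is $\epsilon$-accurate.
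\end{itemize}
\end{proposition}

\begin{proof}
(i) Some derivative $f^{(r)}$, $r\ge0$, jumps at a point $t_0$. We simulate the sketch of Prop.~\ref{prop:km}, whose size we call $m_0$. Let $A=C\sqrt{\log(2m_0N)}$ and $\lambda=c_f/(m_0NA^2)$. With probability at least $0.9$, all the phases $\bom_j^T\bx_i+\xi_j$ lie in $[-A,A]$ and are farther than $r\lambda$ from the jumps of $q$. Define
\[
F(u)=\lambda^{-2r}\sum_{l=0}^r(-1)^{r-l}\binom rl f(t_0+\lambda u+l\lambda^2).
\]
For $r\lambda<|u|\le2A$, all nodes lie in a smooth piece on one side of $t_0$. Thus $F(u)=f^{(r)}(t_0\pm)+\cl O_f(A\lambda)$, according to the sign of $u$, and an affine function of $F(u)$ equals $\sign u+\cl O_f(A\lambda)$.

On $[-A,A]$ and away from its jumps, $q$ is a constant plus $\cl O(A)$ translates of $\pm\sign$. So $\cl O_f(A)$ measurements with signature $f$, chosen independently of $X$, determine each $z_q(\bom_j,\xi_j)$ within $\cl O_f(A^2\lambda+A2^{-B}\lambda^{-2r})$. For the stated precision this is less than $1/N$, and rounding recovers the quantized sketch exactly. The total success probability is at least $0.7$.

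(ii) Fix $t$ in Prop.~\ref{prop:lower} with $ct>a+1$, and take $\epsilon=t^{-10}$. Then $2^B=K^{\cl O_a(1)}$. The Fourier coefficients $F_k$ of $f$ decay faster than any power, so $\sum_{|k|>K}|F_k|\le2^{-B-1}$ for large $K$. The sketch with signature $f$ can thus be computed within $2^{-B}$ from the Fourier sketch at the frequencies $k\bom_j$, $1\le k\le K$, known with precision $B+\cl O_f(1)$. An $\epsilon$-accurate scheme would yield an $\epsilon$-accurate Fourier scheme of size at most $K^{a+1}$ and logarithmic precision, contradicting Prop.~\ref{prop:lower}.
\end{proof}

\section{Conclusion}\label{sec:concl}

With coupled frequencies and dithers, pooled 1-bit measurements contain an approximate random sample of the dataset. They support K-means, PCA and other Lipschitz tasks on arbitrary bounded data. For K-means, they do so at a sketch size that no smooth signature can approach at comparable precision. The same fact matters for privacy: a typical decoded point lies within $\cl O(\epsilon)$ of an actual example, so pooling and quantization do not by themselves hide individuals.

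These results describe what a sketch can contain, and are not a practical sensor design. The sampler uses exact counts and phase differences that are polynomially small in $N$, and it is not designed to withstand independent bit errors. Its guarantee is additive, so it gives a ratio close to one only when the optimal risk is large compared with $\epsilon$. The exponents of $\epsilon$ have not been optimized. We leave open whether the 1-bit sketch keeps any advantage when its pairs $(\bom_j,\xi_j)$ are independent, and whether it can achieve relative error $1+\epsilon$ at a size nearly linear in $nK$.

\end{document}
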